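\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cp}[1]{[\![#1]\!]}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Hd}{H_{\mathrm{diag}}}
\newcommand{\Ho}{H_{\mathrm{off}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}

\title{Guaranteed Tensor Decomposition up to the Parameter Count\\ from Initializations of Constant Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove local convergence guarantees for the CP decomposition of tensors with random components, at ranks up to the limit set by counting parameters. Anandkumar, Ge and Janzamin showed that rank-$1$ updates recover a third order tensor of rank $k=o(d^{3/2})$ in dimension $d$, given initial vectors at a small constant distance from the components. For order $p$ the counting limit is $k_*=d^p/(pd-p+1)$, which is about $d^2/3$ when $p=3$. We show that for every fixed $\delta>0$ and all $k\le(1-\delta)k_*$, an iteration built from rank-$1$ updates converges linearly to the exact decomposition. It is started from a Gaussian perturbation of the components whose size is a known constant, independent of $d$. For arbitrary initial vectors at a small constant distance, we obtain the same conclusion for $k\le cd^{p-1}$. Under Gaussian noise, every component is recovered with error proportional to the spectral norm of the noise, up to an inverse polynomial term.
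\end{abstract}

\paragraph{Keywords:} Tensor decomposition, overcomplete representation, local convergence, Gaussian decoupling.

\section{Introduction}

Many latent variable models are learned by writing a moment tensor as a sum of rank-$1$ terms. One attraction of this approach is that the decomposition stays unique in the \emph{overcomplete} regime, where the number $k$ of terms exceeds the dimension $d$. For third order tensors with generic components, uniqueness persists up to $k$ of order $d^2$ \cite{BCO}. It cannot persist beyond $d^3/(3d-2)$, since there the unknowns outnumber the entries.

Algorithmic guarantees stop well before this point. Anandkumar, Ge and Janzamin \cite{AGJ} analyze power iteration followed by a correction step that removes its residual error. Their main theorem gives recovery of random components from initial vectors of constant accuracy when $k=o(d^{3/2})$ and the weights are comparable. The exponent $3/2$ is also believed to be the limit of polynomial time algorithms that receive no initialization \cite{Wein}. It is natural to ask whether this exponent still matters once a constant accuracy initialization is available.

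In this paper we show that it does not. From a randomly perturbed initialization, exact recovery in polynomial time is possible at every fixed fraction of the parameter count. From a worst-case initialization it is possible up to a constant fraction of that count.

\subsection{Summary of results}

We consider tensors of any fixed order $p\ge3$ whose components are independent uniform unit vectors, with unknown weights of bounded ratio. Put
\[
k_*:=\frac{d^p}{pd-p+1}.
\]
For $k>k_*$ the decomposition is almost surely not even locally unique.

Theorem~\ref{thm:random} applies to all $k\le(1-\delta)k_*$. The initial vectors are the true ones plus independent Gaussian vectors of length about $\eta$, where $\eta$ is a small constant that does not depend on $d$ or $k$. The algorithm reaches accuracy $\epsilon$ after $O(\log(d/\epsilon))$ sweeps of rank-$1$ updates. The rank condition is therefore optimal, including its leading constant.

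Theorem~\ref{thm:worst} uses the initialization condition of \cite{AGJ}: arbitrary vectors within a small constant distance of the components. It gives exact recovery for $k\le cd^{p-1}$. For exact tensors with bounded weight ratio, this extends the main theorem of \cite{AGJ} from $o(d^{3/2})$ to $cd^2$. For higher orders it replaces their approximate recovery at rank $o(d^{p/2})$ by exact recovery at rank $cd^{p-1}$.

Both theorems allow Gaussian noise whose spectral norm is a small constant. The error bound then holds for each column separately, has no logarithmic factors, and is free of the residual term $\sqrt{k/d^{p-1}}$ of power iteration.

The results do not supersede \cite{AGJ} in every respect. In its range of ranks, that paper allows arbitrary perturbation tensors and a growing weight ratio, and we do not. Theorem~\ref{thm:random} needs the noise variances to be known. We do not reach $(1-\delta)k_*$ from worst-case initializations, and we make no claim about finding an initialization.

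\paragraph{Overview of techniques:}
The linearized problem at the true components is well conditioned (Lemma~\ref{lem:tangent}). On its own this gives only a basin that shrinks polynomially with $d$. Indeed, for $p=3$ and $k\asymp d^2$ there are singular points at average column distance $O(d^{-1/2})$; see Section~\ref{sec:discussions}. The main task is to show that the iterates avoid such points.

To do so, we view the error as a function of the underlying Gaussian variables and track the operator norm of its derivative. If the error has mean zero, the Maurey--Pisier inequality lets us replace it in multilinear expressions by independent Gaussian matrices. The nonlinear terms of the iteration are then bounded with constants free of $d$. What remains is to make the means vanish. In Theorem~\ref{thm:random} the algorithm adds \emph{imaginary} Gaussian noise to its input, after which every error is a polynomial without constant term in circular complex Gaussians. In Theorem~\ref{thm:worst} power iteration first erases the dependence on the initial vectors, and the sign symmetries of the model make the means vanish.

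\subsection{Related work}

The closest work is \cite{AGJ}, from which we take the model, the power iteration, and the plan of following it by updates on the residual tensor. The same authors weaken the initial correlation needed by power iteration in \cite{AGJ2}, again for $k=o(d^{3/2})$. Local convergence of alternating least squares and of Gauss--Newton methods is known near nondegenerate decompositions \cite{Usch,BV}, in a neighborhood that depends on the instance. Hu, Iwen, Needell and Wang \cite{Hu} give explicit rates for orthogonal and incoherent decompositions. We know of no published guarantee of exact recovery from constant column-wise distance, in polynomial time, for random third order tensors of rank above $d^{3/2}$.

Without initialization, random third order tensors can be decomposed in polynomial time up to rank $d^{3/2}/\mathrm{polylog}(d)$; see \cite{MSS,Ding} for the symmetric case and \cite{KP} for the asymmetric case. Wein \cite{Wein} gives evidence of hardness beyond this rank. Jha, Mazzali and Xu \cite{JMX} approximately recover symmetric tensors of order $p\in\{3,4\}$ with Rademacher components in time $d^{\tilde O(\ell)}$, up to rank about $d^{p/2}\ell^{p/2-1}$. Their running time approaches exponential at the ranks treated here.

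Several of our tools are borrowed. Gauss--Newton iterations for CP decomposition are standard \cite{SVD}, as are balancing terms \cite{Tu}. Canceling the bias caused by Gaussian errors with imaginary noise is a device from measurement error statistics \cite{Stef,NS}. Repeated use of the Maurey--Pisier inequality \cite{Pisier} to reach decoupled Gaussian forms appears in \cite{AW}. That iterates can remain in a benign region without projection was shown for other problems in \cite{MWCC}, by leave-one-out arguments. Lemma~\ref{lem:tangent} is an auxiliary estimate of Bai--Yin type; see \cite{AHH} for the largest singular value of random product vectors. Its proof imitates the splitting into creation and annihilation operators used in free probability \cite{HP}.

\subsection{Notations and tensor preliminaries}

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the spectral norm of a matrix, a tensor or a linear map. We write $\|\cdot\|_F$ for the Frobenius norm and $\|F\|_{\max}$ for the largest column norm. These two are also applied to tuples of matrices. Linear maps between spaces of arrays are measured with the Frobenius norm on both sides.

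Let $F=(F_1,\dots,F_p)$ be $d\times k$ matrices, one for each mode, and let $f_{ri}$ be column $i$ of $F_r$. Put
\[
\cp{F}:=\sum_{i\in[k]}f_{1i}\otimes\cdots\otimes f_{pi}.
\]
The Khatri--Rao product $F_{-r}$ is the matrix with columns $\bigotimes_{l\ne r}f_{li}$. For a tensor $R$, the vector $R(f_{-r,i})$ is the contraction of $R$ with $f_{li}$ in each mode $l\neq r$. Matricizing along mode $r$ gives
\begin{equation}\label{eq:basic}
\|\cp{F}\|_F\le\|F_r\|_F\|F_{-r}\|,\qquad
\Big(\sum_i\|R(f_{-r,i})\|^2\Big)^{1/2}\le\|R\|_F\|F_{-r}\|.
\end{equation}

Let $\iota=\sqrt{-1}$. Transposes and contractions of complex arrays involve \emph{no conjugation}; norms are the usual Hermitian ones. A \emph{normalized Gaussian} array has independent $\mathcal N(0,1/d)$ entries. In the complex case its real and imaginary parts are independent normalized Gaussians.

The letters $c,C$ denote positive constants that may depend on $p$, $\delta$ and the weight ratio $\gamma$, but not on $d$ or $k$. We take $d$ large. ``With high probability'' (w.h.p.) means with probability $1-o(1)$, and ``with overwhelming probability'' (w.o.p.) means $1-\exp(-\Omega(d^{1/8}))$.

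\section{Tensor Decomposition Algorithm}

The algorithm has one main iteration and two ways of starting it. The weights are absorbed into the factors, so the current estimate is $\cp{Z}$ for a tuple $Z=(Z_1,\dots,Z_p)$.

\subsection{Residual updates in Algorithm 1}

Given a tensor $\tilde T$, we seek a zero of
\[
\cF(Z):=\Big(\cp{Z}-\tilde T,\ \big(z_{ri}^\top z_{ri}-z_{r+1,i}^\top z_{r+1,i}\big)_{r<p,\ i\le k}\Big).
\]
The second group of equations fixes the scaling of the factors within each rank-$1$ term. Let $\cJ(Z)$ be the Jacobian of $\cF$. Its transpose acts by one rank-$1$ update for each column:
\[
\big(\cJ(Z)^\top(R,s)\big)_{ri}=R(z_{-r,i})+2(s_{ri}-s_{r-1,i})z_{ri},\qquad s_{0i}=s_{pi}=0.
\]

\paragraph{Algorithm 1 (residual updates).} The input is $(Z,\tilde T)$, a step size $\tau$ and an integer $m$. One \emph{round} consists of the following steps.
\begin{enumerate}
\item Set $V\leftarrow0$.
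\item Repeat $m$ times: $V\leftarrow V-\tau\,\cJ(Z)^\top\big(\cF(Z)+\cJ(Z)V\big)$.
\item Set $Z\leftarrow Z+V$.
\end{enumerate}
After the last round, return $\hat a_{ri}=\operatorname{Re}z_{ri}/\|\operatorname{Re}z_{ri}\|$ and $\hat w_i=\prod_r\|\operatorname{Re}z_{ri}\|$.

\subsection{Initialization procedures}

\paragraph{Procedure 2 (imaginary perturbation).} The input is the observed tensor $\hat T$, initial matrices $Y_1,\dots,Y_p$, and noise levels $\eta,\nu$. Draw independent real normalized Gaussians $G_0',\dots,G_p'$ of matching shapes, and return
\[
Z_r=Y_r+\iota\eta G_r',\qquad \tilde T=\hat T+\iota\nu G_0'.
\]

\paragraph{Procedure 3 (power iteration).} The input is $\hat T$, unit vectors $b_{ri}$ for $r<p$ and $i\in[k]$, and an integer $n$.
\begin{enumerate}
\item Obtain $b_{pi}$ from the update
\begin{equation}\label{eq:power}
b_{ri}\leftarrow \hat T(b_{-r,i})/\|\hat T(b_{-r,i})\|.
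\end{equation}
Then apply \eqref{eq:power} $n$ times, simultaneously for all $r$ and $i$.
\item Put $\bar w_i=\hat T(b_{1i},\dots,b_{pi})$. If it is negative, change the signs of $\bar w_i$ and $b_{1i}$.
\item Draw independent real normalized Gaussians $G_1',\dots,G_p'$, and return $\tilde T=\hat T$ and $Z_r=B_r\Diag(\bar w)^{1/p}+d^{-1}G_r'$.
\end{enumerate}

\subsection{Discussions}\label{sec:discussions}

\paragraph{Running time:} The number $m$ will be a constant. A round of Algorithm~1 then takes $O(kd^p)$ arithmetic operations, the same order as one sweep of \eqref{eq:power}. No matrix inversion or projection is needed.

\paragraph{Why imaginary noise helps:} A nonlinear function of a real Gaussian error is in general biased. On the other hand, if $g,g'$ are independent centered Gaussians of equal variance, then $\zeta=g+\iota g'$ has the same law as $e^{\iota\theta}\zeta$. Hence $\E f(\zeta)=f(0)$ for every polynomial $f$. A round of Algorithm~1 is a polynomial map, and the true factors are a fixed point when there is no noise. After Procedure~2, every iterate is therefore exactly unbiased.

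\paragraph{Why conditioning at the solution is not enough:} Let $p=3$ and $k>d$, let $A_2,A_3$ be two of the random factor matrices, and let $\Pi$ project onto the row space of $A_3$. The matrix $A_2'=A_2(I-\Pi)$ satisfies $A_2'A_3^\top=0$. So the vectors $a_{2i}'\otimes a_{3i}$ sum to zero, and the least squares problem for the first mode is singular. Yet $\E\|A_2'-A_2\|_F^2=d$, so the columns have moved by only $\sqrt{d/k}$ in root mean square. This distance falls below the error $\sqrt k/d$ left by power iteration exactly when $k$ passes $d^{3/2}$.

\section{Analysis}

Fix $p\ge3$ and $\gamma\ge1$. Throughout, the observed tensor is
\[
\hat T=T+\nu G_0,\qquad T=\sum_{i\in[k]}w_i\,a_{1i}\otimes\cdots\otimes a_{pi}.
\]
The $a_{ri}$ are independent and uniform on the unit sphere of $\R^d$. The weights $w_i\in[1/\gamma,1]$ are deterministic and unknown. The tensor $G_0$ is an independent real normalized Gaussian, so the noise has spectral norm $\Theta(\nu)$ w.h.p. The case $\nu=0$ is exact decomposition. Let $A_r$ have columns $a_{ri}$, and put $X_r=A_r\Diag(w)^{1/p}$, so that $T=\cp{X}$.

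\subsection{Local convergence guarantee up to the parameter count}

\paragraph{Settings of Algorithm in Theorem \ref{thm:random}:}
\begin{itemize}
\item Algorithm 1 is started by Procedure 2.
\item The constants $\tau,m$ and the number $n=\Theta(\log d)$ are those fixed in Appendix~\ref{app:round}.
\end{itemize}

\paragraph{Conditions for Theorem \ref{thm:random}:}
\begin{itemize}
\item Rank: $k\le(1-\delta)k_*$ for a fixed $\delta\in(0,1)$.
\item Initialization: $Y_r=X_r+\eta G_r$, where $G_1,\dots,G_p$ are real normalized Gaussians, independent of each other and of $(A,G_0)$.
\item Noise levels: $\eta$ and $\nu$ are known, and both are at most a small constant $c=c(p,\gamma,\delta)>0$.
\end{itemize}

\begin{theorem}[Local convergence from a random initialization]\label{thm:random}
Under the settings and conditions above, the following hold w.h.p.
\begin{enumerate}
\item[(i)] After $n$ rounds of Algorithm~1,
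\[
\max_{r,i}\|\hat a_{ri}-a_{ri}\|+\max_i|\hat w_i-w_i|\le C(\nu+d^{-2p}).
\]
\item[(ii)] If $\nu=0$, then for all $t\ge0$, after $n+t$ rounds,
\[
\sum_r\|\hat A_r-A_r\|_F+\|\hat w-w\|\le2^{-t}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:convergence}.

The threshold $k_*$ cannot be raised. The $k$-tuples of rank-$1$ tensors form a manifold of dimension $k(pd-p+1)$. The rank of the differential of the summation map does not depend on the weights, and almost surely it is maximal at our tuple, hence constant nearby. If $k>k_*$, the constant rank theorem gives a curve of decompositions of $T$ through the true one.

The order $\nu$ in (i) cannot be improved either. Even if everything except $a_{11}$ is revealed, one must still estimate a unit vector from a single observation with Gaussian noise of length about $\nu/w_1$.

\subsection{Local convergence guarantee for worst-case initialization}

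\paragraph{Settings of Algorithm in Theorem \ref{thm:worst}:}
\begin{itemize}
\item Algorithm 1 is started by Procedure 3, and $\tau,m,n$ are as above with $\delta=1/2$.
\end{itemize}

\paragraph{Conditions for Theorem \ref{thm:worst}:} For a small constant $c=c(p,\gamma)>0$:
\begin{itemize}
\item Rank: $k\le cd^{p-1}$.
\item Initialization: $\min_\pm\|b_{ri}\pm a_{ri}\|\le c$ for all $r<p$ and $i\in[k]$. The unit vectors $b_{ri}$ may depend arbitrarily on $A$ and $G_0$.
\item Noise level: $\nu\le c$. It need not be known.
\end{itemize}

\begin{theorem}[Local convergence from an arbitrary initialization]\label{thm:worst}
Under the settings and conditions above, conclusions (i) and (ii) of Theorem~\ref{thm:random} hold w.h.p., up to changes of sign in the $\hat a_{ri}$ that leave each rank-$1$ term unchanged.
\end{theorem}

The proof is in Appendix~\ref{app:power}. In this case all computations are real.

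\subsection{Proof outline}

Let $E=Z-X$, and let $[E]_q$ be the $L^q$ norm of the operator norm of its derivative in the Gaussian variables. Appendix~\ref{app:random} bounds several multilinear expressions in independent random matrices. Lemmata~\ref{lem:decoupling} and~\ref{lem:operations} transfer these bounds to the iterates. For one round this gives
\[
[E^+]_{q/D}\le\tfrac{\vartheta}{2}[E]_q+C\big([E]_q^2+\nu\big),\qquad D=2pm .
\]
Each round costs a factor $D$ in the number of available moments, and we start with $d^{1/10}$ of them. The loss $D$ grows linearly in $m$, while the contraction improves exponentially in $m$. So for a large constant $m$ the error falls to $O(\nu+d^{-2p})$ before the moments run out. When $\nu=0$, an elementary local argument takes over from there. Appendix~\ref{app:power} shows that the output of Procedure~3 is close in total variation to a starting point for which $[E]_q$ is small.

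\appendix

\section{Properties of Random Components}\label{app:random}

\subsection{Conditioning at the true decomposition}

Let $\cT_i$ be the space of tensors $\sum_r a_{1i}\otimes\cdots\otimes y_r\otimes\cdots\otimes a_{pi}$, with $y_r\in\R^d$ in mode $r$. For $u=(u_i)\in\bigoplus_i\cT_i$ put $\|u\|_F^2=\sum_i\|u_i\|_F^2$.

\begin{lemma}\label{lem:tangent}
Fix $0<\sqrt\mu<\alpha<1$ and let $k\le\mu k_*$. W.o.p., for all $u\in\bigoplus_i\cT_i$,
\[
(1-\alpha)\|u\|_F\le\Big\|\sum_iu_i\Big\|_F\le(1+\alpha)\|u\|_F .
\]
\end{lemma}

\begin{proof}
\emph{The projections.} Let $P_i$ be the orthogonal projection onto $\cT_i$. It is the sum of $\bigotimes_r a_{ri}a_{ri}^\top$ and the $p$ operators obtained from this one by replacing a single factor with $I-a_{ri}a_{ri}^\top$. Hence $\E P_i=I/k_*$. Since $p\ge3$, any summand of $P_i$ and any summand of $P_j$ have a common mode in which neither factor was replaced. So $\|P_iP_j\|\le(p+1)^2\max_r|\ip{a_{ri},a_{rj}}|$. By the standard bound on spherical caps, for $i\ne j$,
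\[
\Pr\big[\|P_iP_j\|>\rho\big]\le\beta,\qquad \rho:=(p+1)^2d^{-1/4},\quad\beta:=2pe^{-\sqrt d/2}.
\]

\emph{Test functions of low degree.} Let $\E_i$ integrate over $(a_{1i},\dots,a_{pi})$, and put $\Delta_i=I-\E_i$. These are commuting orthogonal projections on $L^2$. A function has degree at most $j$ if it is a sum of functions each depending on at most $j$ of the $k$ components. For such a function $g$, the orthogonal decomposition into joint eigenspaces of the $\Delta_i$ (the Efron--Stein decomposition) gives $\sum_i\|\Delta_ig\|_2^2\le j\|g\|_2^2$. In this proof $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $L^2$ and $L^\infty$ norms of the Frobenius norm.

Let $\ell=\lfloor d^{1/8}\rfloor$. Call $f=(f_i)$ admissible if it is bounded, has degree at most $\ell+1$, and $f_i\in\cT_i$ pointwise. Split $\sum_if_i=W+U$, with $W=\sum_i\E_if_i$ and $U=\sum_i\Delta_if_i$. The function $g=\E_if_i$ is independent of $P_i$, so
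\[
\|g\|_2^2=\E\ip{P_ig,f_i}\le k_*^{-1/2}\|g\|_2\|f_i\|_2 .
\]
Thus $\|\E_if_i\|_2\le k_*^{-1/2}\|f_i\|_2$, and $\|W\|_2\le\sqrt\mu\,\|f\|_2$ by Cauchy--Schwarz. Since the projections commute,
\[
\|U\|_2^2=\|f\|_2^2-\sum_i\|\E_if_i\|_2^2+\sum_{i\ne j}\E\ip{\Delta_jf_i,\Delta_if_j}.
\]
For $i\neq j$ we have $\Delta_jf_i\in\cT_i$ and $\Delta_if_j\in\cT_j$ pointwise. The last sum is therefore at most $\rho(\ell+1)\|f\|_2^2+4k^2\beta\|f\|_\infty^2$ in absolute value. Note that $\rho(\ell+1)=o(1)$. Fixing $\alpha'\in(\sqrt\mu,\alpha)$, we obtain for large $d$
\begin{equation}\label{eq:lowdegree}
\Big|\,\big\|\textstyle\sum_if_i\big\|_2-\|f\|_2\Big|\le\alpha'\|f\|_2+2k\sqrt\beta\,\|f\|_\infty .
\end{equation}

\emph{Moments.} Define a symmetric operator on $\bigoplus_i\cT_i$ by $(Mu)_i=P_i\sum_ju_j-(1+\alpha'^2)u_i$. Put $h=2\alpha'$, $\xi=10k\sqrt\beta$ and $K=k+2$, so that $\|M\|\le K$. Squaring the two bounds in \eqref{eq:lowdegree} gives
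\begin{equation}\label{eq:form}
|\E\ip{f,Mf}|\le h\|f\|_2^2+\xi\|f\|_\infty^2
\end{equation}
for admissible $f$.

Take a standard basis vector $v=(v_i)$ of $(\R^{d^p})^k$, and let $f^{(t)}=M^t(P_iv_i)_i$. This function has degree at most $t+1$, and $\|f^{(t)}\|_\infty\le K^t$. For $t<\ell$ apply \eqref{eq:form} to $hf^{(t)}\pm f^{(t+1)}$. The two values of the quadratic form differ by $4h\|f^{(t+1)}\|_2^2$, so the parallelogram law yields
\[
\|f^{(t+1)}\|_2^2\le h^2\|f^{(t)}\|_2^2+4\xi K^{2t+2}/h .
\]
As $\xi=e^{-\Omega(\sqrt d)}$ and $(K/h)^{2\ell}=e^{O(d^{1/8}\log d)}$, it follows that $\|f^{(\ell)}\|_2^2\le2h^{2\ell}$. Summing over $v$ gives $\E\tr M^{2\ell}\le2kd^ph^{2\ell}$. By Markov's inequality, for any fixed $\epsilon>0$ we have $\|M\|\le h+\epsilon$ w.o.p. Then $\|\sum_iu_i\|_F^2/\|u\|_F^2$ lies in $[(1-\alpha')^2-\epsilon,(1+\alpha')^2+\epsilon]$. A small enough $\epsilon$ proves the claim.
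\end{proof}

Let $H=\cJ(X)^\top\cJ(X)$. Group the coordinates by the index $i$, and write $H=\Hd+\Ho$, where $\Hd$ consists of the diagonal blocks $H_1,\dots,H_k$.

\begin{corollary}\label{cor:linear}
Let $k\le(1-\delta)k_*$. There are constants $\tau,\lambda>0$ such that always $\|I-\tau\Hd\|\le e^{-\lambda}$, and w.o.p.
\begin{equation}\label{eq:good}
\|I-\tau H\|\le e^{-\lambda},\qquad \max_r\|X_{-r}\|\le\max_r\|A_{-r}\|\le2 .
\end{equation}
\end{corollary}

\begin{proof}
We have $\cJ(X)V=(\sum_iu_i,s)$, where $u_i\in\cT_i$ depends only on the $i$-th columns of $V$. Write $v_{ri}=\beta_ra_{ri}+v_r'$ with $v_r'\perp a_{ri}$. The quadratic form of $H_i$ equals
\[
\|u_i\|_F^2+\sum_{r<p}s_{ri}^2
=w_i^{2-2/p}\Big[\Big(\sum_r\beta_r\Big)^2+\sum_r\|v_r'\|^2\Big]+4w_i^{2/p}\sum_{r<p}(\beta_r-\beta_{r+1})^2 .
\]
Hence $cI\preceq\Hd\preceq CI$. Lemma~\ref{lem:tangent} with $\mu=1-\delta$ and $\alpha=1-\delta/2$ gives $\frac{\delta^2}4\Hd\preceq H\preceq4\Hd$. The bounds involving $\tau$ follow. For the last bound, apply Lemma~\ref{lem:tangent} to $u_i=t_i\,a_{1i}\otimes\cdots\otimes y\otimes\cdots\otimes a_{pi}$, with $t\in\R^k$ and a fixed unit vector $y$ in mode $r$.
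\end{proof}

\subsection{Bounds for independent Gaussian matrices}

From now on $k\le(1-\delta)k_*$ and $Q:=d^{1/10}$. Define a form in $2p$ matrices by
\[
\Omega(F,F'):=\sum_{i\ne j}\prod_{l=1}^pf_{li}^\top f_{lj}' .
\]

\begin{lemma}\label{lem:gaussian}
Let all Gaussian arrays below be normalized, and independent of each other and of $A$. In (a) and (b) they may be real or complex.
\begin{enumerate}
\item[(a)] The largest column norm of a $d\times k$ Gaussian matrix, and the spectral norm of a Gaussian tensor of order $p$, have $L^Q$ norm at most $C$.
\item[(b)] If each $F_l$ is either $X_l$ or Gaussian, then $\|F_{-r}\|$ has $L^Q$ norm at most $C$. W.h.p.\ over $A$, the same holds conditionally on $A$.
\item[(c)] For each fixed $\eps>0$ there is $c_\eps>0$ such that the following holds when $k\le c_\eps d^{p-1}$. Fill all but two of the slots of $\Omega$ with real Gaussian matrices. The norm of the resulting bilinear form has $L^Q$ norm at most $\eps$.
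\end{enumerate}
\end{lemma}

\begin{proof}
Each quantity has $L^{2Q}$ norm $d^{O(1)}$, by crude Frobenius bounds. By Cauchy--Schwarz, an event of probability $\exp(-\Omega(d^{1/8}))$ contributes $o(1)$ to its $L^Q$ norm. It therefore suffices to prove the bounds w.o.p.

Part (a) follows from Gaussian tail bounds and a union bound, taken over the columns or over a net of size $e^{O(d)}$ in the product of spheres.

For (b), split complex matrices into real and imaginary parts, and normalize all columns. By (a) this costs a constant factor. The resulting product has the law of $A_{-r}$, so \eqref{eq:good} applies. The conditional statement follows from Markov's inequality applied to $\E[\|F_{-r}\|^Q\mid A]$.

For (c), draw Gaussian matrices $\Gamma_l,\Gamma_l'$ for all $2p$ slots, with columns $g_{li},g_{lj}'$, and let $U,V$ be the two free arguments. There are two cases.

Suppose $U$ belongs to $F$ and $V$ to $F'$. The form is $\sum_{i\ne j}\ip{u_i,v_j}$. Here $u_i$ and $v_j$ lie in the tangent spaces defined by the normalized columns of $\Gamma$ and $\Gamma'$, and $\|u\|_F\le C\|U\|_F$, $\|v\|_F\le C\|V\|_F$. Apply Lemma~\ref{lem:tangent} to these $2k$ independent spaces. Their Gram operator is within $3\alpha$ of the identity. Therefore $|\sum_{i,j}\ip{u_i,v_j}|$ and $\sum_i|\ip{u_i,v_i}|$ are both at most $3\alpha\|u\|_F\|v\|_F$. We may take $\alpha$ as small as we like by decreasing $c_\eps$.

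Otherwise we may assume that $U,V$ occupy the slots $F_1,F_2$. The form is block diagonal, with norm
\[
\max_i\|\Gamma_1'\Diag(t^i)\Gamma_2'^\top\|,\qquad t^i_j=\mathbf 1_{j\ne i}\prod_{l\ge3}g_{li}^\top g_{lj}' .
\]
W.o.p.\ $\|t^i\|_\infty\le Cd^{-1/4}$. After normalizing the vectors, and given $\Gamma$, the variables $(t_j^i)^2$ for $j\ne i$ are independent, lie in $[0,1]$, and have mean $d^{2-p}$. The exponential moment of their sum is at most $\exp(2kd^{2-p})$. So w.o.p.\ $\|t^i\|^2\le C(kd^{2-p}+\sqrt d)$ for all $i$.

For a fixed matrix $B$ and a $d\times k$ normalized Gaussian $G$, the Chevet--Gordon inequality \cite{Gordon} states that $\E\|GB\|\le\|B\|+\|B\|_F/\sqrt d$. By Gaussian concentration, $\|GB\|\le2\|B\|+\|B\|_F/\sqrt d$ with probability at least $1-e^{-d/2}$. Apply this first with $B=\Diag(t^i)$, and then with $B=\Diag(t^i)\Gamma_2'^\top$. The norm of the form is at most
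\[
C\max_i\big(\|t^i\|_\infty+\|t^i\|/\sqrt d\big)\le C\big(d^{-1/4}+\sqrt{k/d^{p-1}}\big).\qedhere
\]
\end{proof}

\section{Proof of Convergence Results}\label{app:convergence}

\subsection{Decoupling}

Let $\omega$ be a real normalized Gaussian vector. We consider functions $F(\omega)$ with values in a Euclidean space, where complex spaces are regarded as real ones. They are assumed to be polynomially bounded, and $C^1$ outside a finite union of linear subspaces of codimension $d$. With $\nabla F$ the derivative, put
\[
[F]_q:=\big(\E\|\nabla F(\omega)\|^q\big)^{1/q}.
\]

\begin{fact}[Maurey--Pisier {\cite[Theorem 2.2]{Pisier}}]\label{fact:MP}
Let $\E F=0$ and let $\omega'$ be an independent copy of $\omega$. For every seminorm $|\cdot|$ and every $q\ge1$,
\[
\E|F(\omega)|^q\le(\pi/2)^q\,\E|\nabla F(\omega)\omega'|^q .
\]
\end{fact}

The usual proof integrates $\nabla F$ along the arc $\omega\sin\theta+\omega'\cos\theta$. This arc almost surely misses the exceptional subspaces, so the proof covers our class of functions.

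\begin{lemma}[Decoupling]\label{lem:decoupling}
Let $M$ be a multilinear map of $\ell$ arguments into a normed space. Suppose that $M$ has mean zero whenever a nonempty set of its slots is filled with the corresponding functions among $F_1,\dots,F_\ell$, and the other slots with constants. Let $1\le q_j\le Q$ and $1/q=\sum_j1/q_j\le1$. Then
\[
\|M(F_1,\dots,F_\ell)\|_{L^q}\le C_\ell\,\|M(\Gamma_1,\dots,\Gamma_\ell)\|_{L^Q}\prod_j[F_j]_{q_j},
\]
where the $\Gamma_j$ are independent normalized Gaussians in the spaces of the $F_j$.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:MP} and the product rule, the left side is at most
\[
\frac\pi2\sum_j\|M(F_1,\dots,\nabla F_j\,\omega',\dots,F_\ell)\|_{L^q}.
\]
Given $\omega$, the vector $\nabla F_j\,\omega'$ is a centered Gaussian with covariance at most $\|\nabla F_j\|^2I/d$. Adding a suitable independent centered Gaussian gives it the law of $\|\nabla F_j\|\Gamma_j$. By Jensen's inequality, the $j$-th term is at most
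\[
\big\|\,\|\nabla F_j\|\cdot M(F_1,\dots,\Gamma_j,\dots,F_\ell)\big\|_{L^q}.
\]
For $\ell=1$ the two factors are independent, and we are done. For $\ell>1$ apply H\"older's inequality with exponents $q_j$ and $q'$, where $1/q'=1/q-1/q_j$. Then apply the induction hypothesis conditionally on $\Gamma_j$, and integrate over $\Gamma_j$ using $q'\le Q$.
\end{proof}

\subsection{Two families of centered functions}

We use Lemma~\ref{lem:decoupling} in two settings. In each we single out certain functions, called \emph{fields}. A field takes values in the $d\times k$ matrices of a given mode, in the tensors of order $p$, or in the vectors of length $k$.

\paragraph{Setting (H), for Theorem \ref{thm:random}.} Fix $A$ satisfying \eqref{eq:good} and the conditional bounds in Lemma~\ref{lem:gaussian}(b). Let $\omega=(G_r,G_r')_{0\le r\le p}$ and $\zeta_r=G_r+\iota G_r'$. A field is a polynomial in $\zeta$, not involving $\bar\zeta$, with zero constant term. Every nonempty product of entries of fields has mean zero, since $\zeta$ has the same law as $e^{\iota\theta}\zeta$.

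\paragraph{Setting (S), for Theorem \ref{thm:worst}.} Write $a_{ri}=g_{ri}/\|g_{ri}\|$ for normalized Gaussian vectors $g_{ri}$. Let $\omega$ consist of these vectors, $G_0$, and $G_1',\dots,G_p'$. Assume $k\le c_\eps d^{p-1}$, for a small constant $\eps\le1$ chosen later.

Consider signs $(\sigma_{ri})$ whose product $\sigma_0=\prod_r\sigma_{ri}$ is the same for all $i$. They act on $\omega$ by multiplying $g_{ri}$ and column $i$ of $G_r'$ by $\sigma_{ri}$, and $G_0$ by $\sigma_0$. This preserves the law of $\omega$. Fields are the real functions that transform as follows. Column $i$ of a matrix of mode $r$ is multiplied by $\sigma_{ri}$, a tensor is multiplied by $\sigma_0$, and a vector is unchanged.

Tensor fields have mean zero. For matrix fields and $i\ne j$ we have
\begin{equation}\label{eq:centered}
\E\Big[\bigotimes_{l\in S}f_{li}\otimes\bigotimes_{l\in S'}f_{lj}'\Big]=0
\quad\text{unless } S=S'=\emptyset\text{ or }S=S'=[p].
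\end{equation}
Indeed, if $S$ is nonempty and proper, flip one sign $\sigma_{li}$ with $l\in S$ and one with $l\notin S$. The case of $S'$ is the same. If one set is $[p]$ and the other is empty, take $\sigma_0=-1$.

In this setting $A_r$ and $X_r$ are fields, and $[A]_Q,[X]_Q\le C$. To see this, note that $\|\nabla A\|=\max_{r,i}\|g_{ri}\|^{-1}$, that $\E\|g_{ri}\|^{-2j}=\prod_{l\le j}d/(d-2l)\le2^j$ for $j\le d/4$, and that $(pk)^{1/Q}\le C$.

\medskip
In both settings $\Psi:=\tilde T-T$ is a tensor field with $[\Psi]_q=\nu$. Lemmata~\ref{lem:gaussian}(a) and~\ref{lem:decoupling} give, for matrix fields $F$, tensor fields $R$ and $1\le q\le Q$,
\begin{equation}\label{eq:size}
\big\|\,\|F\|_{\max}\big\|_{L^q}\le C[F]_q,\qquad\big\|\,\|R\|\,\big\|_{L^q}\le C[R]_q .
\end{equation}
For a vector field $s$ we redefine $[s]_q$ as the $L^q$ norm of $\|\nabla s\|+\|s\|_\infty$.

All our updates are sums of compositions of the following operations.
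\begin{enumerate}
\item[(O1)] $(F_1,\dots,F_p)\mapsto\cp{F}$.
\item[(O2)] $(R,(F_l)_{l\ne r})\mapsto$ the matrix of mode $r$ with columns $R(f_{-r,i})$.
\item[(O3)] $(F_r,F_r')\mapsto(f_{ri}^\top f_{ri}')_{i\in[k]}$.
\item[(O4)] $(s,F_r)\mapsto F_r\Diag(s)$.
\item[(O5)] $((F_l)_{l\ne r},F')\mapsto$ the matrix of mode $r$ with columns $\sum_{j\ne i}f_{rj}'\prod_{l\ne r}f_{li}^\top f_{lj}'$.
\end{enumerate}

\begin{lemma}\label{lem:operations}
Apply one of (O1)--(O4) to fields $U_1,\dots,U_\ell$, where $\ell\ge1$. In (H), some matrix slots may instead hold the constant $X_r$ of their mode. Let $1\le q_j\le Q$ and $1/q=\sum_j1/q_j\le1$. Then the output $U$ is a field, and
\[
[U]_q\le C\prod_j[U_j]_{q_j}.
\]
In (S) the same holds for (O5), with $C\eps$ in place of $C$. The constant $C$ does not depend on $\eps$.
\end{lemma}

\begin{proof}
That $U$ is a field follows from the definitions; in (S) use $\sigma_0\prod_{l\ne r}\sigma_{li}=\sigma_{ri}$. By the product rule, $\nabla U=\sum_j\mathcal L_j\nabla U_j$, where $\mathcal L_j$ is the operation regarded as a linear map of the slot holding $U_j$. Its norm is bounded as follows.
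\begin{itemize}
\item For (O1), and for the tensor slot of (O2), by the norm of the Khatri--Rao product of the other $p-1$ arguments. This is \eqref{eq:basic}.
\item For a matrix slot of (O2), by $\|R\|$ times the product of the largest column norms of the other matrices.
\item For (O3) and (O4), by the largest column norm or the $\ell_\infty$ norm of the other argument.
\item For (O5), by the norm of $\Omega$ as a bilinear form in the slot $F_r$ and the slot being varied.
\end{itemize}
In the first and last cases apply Lemma~\ref{lem:decoupling}, together with Lemma~\ref{lem:gaussian}(b) and (c) respectively. The centering hypothesis holds in (H) as noted above. In (S) it holds by \eqref{eq:centered}, since at most $2p-2$ fields are involved. In the other two cases use \eqref{eq:size} and H\"older's inequality.

In all cases $\|\mathcal L_j\|$ has $L^{q'}$ norm at most $C\prod_{j'\ne j}[U_{j'}]_{q_{j'}}$, where $1/q'=1/q-1/q_j$, with an extra factor $\eps$ for (O5). If $\ell=1$, then $\mathcal L_j$ is a constant map of norm at most $C$ by \eqref{eq:good}. H\"older's inequality now bounds $\nabla U$. For (O3) we also use $\|U\|_\infty\le\|F_r\|_{\max}\|F_r'\|_{\max}$ and \eqref{eq:size}.
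\end{proof}

By induction, a composition of these operations whose leaves include $\ell\le q\le Q$ fields has $[\,\cdot\,]_{q/\ell}$ bounded by a constant times the product of their $[\,\cdot\,]_q$ norms.

\subsection{Convergence of residual updates: Algorithm 1}\label{app:round}

Take $\tau,\lambda$ from Corollary~\ref{cor:linear}. Let $C_0\ge1$ be the constant in \eqref{eq:diag} below, which does not depend on $m$. Fix $m\ge2$ so large that
\[
C_0me^{-\lambda m}\le\vartheta/4,\qquad\text{where}\quad D:=2pm,\quad\vartheta:=D^{-80p}.
\]
This is possible because $\vartheta$ decays only polynomially in $m$. Put $n=\lfloor\log d/(40\log D)\rfloor$. Then
\begin{equation}\label{eq:budget}
\vartheta^n\le Cd^{-2p},\qquad Q/D^{2n+1}\ge d^{1/20}/D .
\end{equation}

\begin{lemma}[Contraction in one round]\label{lem:round}
Work in (H), or in (S) with $\eps$ small enough. Suppose $E=Z-X$ is a tuple of matrix fields, $D\le q\le Q$, and $[E]_q,\nu\le1$. Then the error $E^+$ after one round is a tuple of matrix fields, and
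\[
[E^+]_{q/D}\le\tfrac\vartheta2[E]_q+C_1\big([E]_q^2+\nu\big).
\]
\end{lemma}

\begin{proof}
With $\cJ=\cJ(X+E)$, a round gives
\[
E^+=E-\tau\sum_{j<m}(I-\tau\cJ^\top\cJ)^j\cJ^\top\cF(X+E).
\]
Expand by multilinearity. The terms of $\cF(X+E)$ that involve only $X$ cancel. What remains of $E^+-E$ is a bounded number of compositions of (O1)--(O4), with leaves among $X_r$, $E_r$ and $\Psi$. Every intermediate result in them depends on a leaf $E_r$ or $\Psi$. Each composition has at most $2p-1+(2p-2)(m-1)\le D$ leaves.

By Lemma~\ref{lem:operations}, the terms with a leaf $\Psi$, or with at least two leaves from $E$, contribute at most $C_1([E]_q^2+\nu)$. The other terms, together with $E$ itself, add up to $(I-\tau H)^mE$.

In (H) the operator $H$ is constant, so $[(I-\tau H)^mE]_q\le e^{-\lambda m}[E]_q$ by \eqref{eq:good}. This proves the lemma in that setting.

In (S) let $L=(I-\tau\Hd)^m$. Its $i$-th block is $(I-\tau H_i)^m$. The block $H_i$ is a function of the unit vectors $(a_{ri})_r$ whose derivative is bounded by a constant, by the formula in Corollary~\ref{cor:linear}. Hence
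\[
\|\nabla(LE)\|\le e^{-\lambda m}\|\nabla E\|+Cme^{-\lambda(m-1)}\|E\|_{\max}\|\nabla A\|,
\]
with $C$ independent of $m$. By \eqref{eq:size} and Cauchy--Schwarz,
\begin{equation}\label{eq:diag}
[LE]_{q/2}\le C_0me^{-\lambda m}[E]_q\le\tfrac\vartheta4[E]_q .
\end{equation}
The difference $(I-\tau H)^m-L$ is a sum of products of $m$ factors equal to $I-\tau\Hd$ or $-\tau\Ho$, with at least one factor of the second kind. Each mode of $\Ho V$ is a sum of $p$ operations (O5), with one argument taken from $V$ and the others from $X$. Also $\Hd=H-\Ho$ is built from (O1)--(O5). Each factor adds at most $2p-2$ leaves. By Lemma~\ref{lem:operations} these products contribute at most $C\eps[E]_q$. This is at most $\frac\vartheta4[E]_q$ for small $\eps$.
\end{proof}

\begin{lemma}[Convergence from a starting field]\label{lem:convergence}
There is a constant $c_1>0$, not depending on $\eps$, with the following property in either setting of Lemma~\ref{lem:round}. Suppose $\nu\le c_1$, and the initial error $E^{(0)}$ is a tuple of matrix fields with $[E^{(0)}]_{q_0}\le c_1$, where $q_0=Q/D^{n+1}$. Then conclusions (i) and (ii) of Theorem~\ref{thm:random} hold w.h.p.
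\end{lemma}

\begin{proof}
Let $E^{(t)}$ be the error after $t$ rounds, and put $b_t=[E^{(t)}]_{q_0/D^t}$ for $t\le n$. We may assume $C_1\ge1$. As long as $b_t\le\vartheta/(2C_1)$, Lemma~\ref{lem:round} gives $b_{t+1}\le\vartheta b_t+C_1\nu$. For small $c_1$, induction therefore yields $b_t\le\vartheta^tb_0+2C_1\nu$ for all $t\le n$.

By \eqref{eq:size}, \eqref{eq:budget} and Markov's inequality with exponent $q_0/D^n\to\infty$, we have w.h.p.
\[
\|E^{(n)}\|_{\max}\le C(\nu+d^{-2p}).
\]
The columns of $X$ have norms in $[\gamma^{-1/p},1]$. So taking real parts, normalizing, and multiplying the norms increase column errors by at most a constant factor. This proves (i).

Now let $\nu=0$, and work on the event \eqref{eq:good}. Each of (O1)--(O4) is bounded by a constant times the product of the Frobenius norms of those arguments that are not true factors, provided there is at least one. This follows from \eqref{eq:basic}, from $\|X_{-r}\|\le2$, and from $\|F_{-r}\|\le\|F_j\|_F\prod_{l\ne r,j}\|F_l\|_{\max}$ for $j\ne r$. The expansion in Lemma~\ref{lem:round} then gives the deterministic bound
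\[
\|E^+\|_F\le\tfrac14\|E\|_F+C\|E\|_F^2\qquad\text{whenever }\|E\|_F\le1 .
\]
Since $\|E^{(n)}\|_F\le C\sqrt k\,d^{-2p}=o(1)$, every later round at least halves the error. This proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
W.h.p.\ the components satisfy the requirements of (H). After Procedure~2 we have $E^{(0)}=\eta(\zeta_1,\dots,\zeta_p)$ and $\Psi=\nu\zeta_0$. These are fields, and $[E^{(0)}]_q=\eta$ for every $q$. Lemma~\ref{lem:convergence} applies with $c=c_1$.
\end{proof}

\section{Power Iteration Initialization Result}\label{app:power}

We work in (S), with $\nu\le\eps$. The output of Procedure~3 need not be a field, because the initial vectors are arbitrary. We compare it with a reference run that starts at the true components.

Let $R_i=\hat T-w_i\bigotimes_ra_{ri}$. For $b_{li}=a_{li}+e_{li}$ define
\begin{align}
u_{ri}&:=\Big(\prod_{l\ne r}\big(1-\tfrac12\|e_{li}\|^2\big)-1\Big)a_{ri}+w_i^{-1}R_i(b_{-r,i}),\label{eq:u}\\
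\bar w_i&:=w_i\big(1-\tfrac12\|e_{1i}\|^2+b_{1i}^\top u_{1i}\big).\label{eq:w}
\end{align}
If the $b_{li}$ are unit vectors, then $a_{li}^\top b_{li}=1-\frac12\|e_{li}\|^2$. In that case $\hat T(b_{-r,i})=w_i(a_{ri}+u_{ri})$, and \eqref{eq:w} equals $\hat T(b_{1i},\dots,b_{pi})$.

To make the reference run smooth, take a smooth cutoff $\varphi$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. Put $\phi(x)=\varphi(\|x\|)\,x/\|x\|$. This map is odd, and its first two derivatives are bounded by absolute constants. Also take a smooth compactly supported $\chi$ with $\chi(t)=t^{1/p}$ on $[1/(2\gamma),2]$.

The \emph{reference run} starts at $B=A$ and performs $n$ simultaneous updates $b_{ri}\leftarrow\phi(a_{ri}+u_{ri})$. It then computes $\bar w$ from \eqref{eq:w}, and returns $Z_r^\circ=B_r\Diag(\chi(\bar w))+d^{-1}G_r'$.

\begin{lemma}\label{lem:reference}
For small $\eps$, the difference $Z^\circ-X$ is a tuple of matrix fields, and $[Z^\circ-X]_{Q/D^{n+1}}\le C\eps$.
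\end{lemma}

\begin{proof}
Suppose $E=B-A$ is a tuple of fields with $[E]_q\le1$, where $D\le q\le Q$. The first term of \eqref{eq:u} expands into compositions of (O3) and (O4), each with at least two leaves from $E$. Up to the bounded factors $w_i^{-1}$, the second term is (O5) applied to $((B_l)_{l\ne r},X)$, plus (O2) applied to $(\Psi,(B_l)_{l\ne r})$. All of these have at most $2p-1$ leaves. By Lemma~\ref{lem:operations},
\[
[U]_{q/(2p-1)}\le C\big([E]_q^2+\eps\big).
\]
The next error has columns $\phi(a_{ri}+u_{ri})-\phi(a_{ri})$. It is a field because $\phi$ is odd. Its derivative has norm at most $C(\|\nabla U\|+\|U\|_{\max}\|\nabla A\|)$. With \eqref{eq:size} this gives
\[
[E^+]_{q/(2p)}\le C_2\big([E]_q^2+\eps\big).
\]
We start from $E=0$. For small $\eps$, induction shows that $[E]_{Q/D^t}\le2C_2\eps$ after $t\le n$ updates.

Now put $q=Q/D^n$. By \eqref{eq:w} and (O3), $[\bar w-w]_{q/(2p)}\le C\eps$. The vector field $s=\chi(\bar w)-\chi(w)$ satisfies the same bound, since $\chi'$ is bounded and $w$ is constant. Finally,
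\[
Z_r^\circ-X_r=B_r\Diag(s)+E_r\Diag(w)^{1/p}+d^{-1}G_r' .
\]
Apply the bound for (O4), and note that $2p+1\le D$ and that $d^{-1}\le\eps$ for large $d$.
\end{proof}

\begin{lemma}\label{lem:forget}
There is a constant $\varrho>0$ such that, for small enough $\eps$, the following holds w.h.p.\ over $(A,G_0)$. For all initial unit vectors with $\|b_{ri}-a_{ri}\|\le\varrho$, the law of the output $Z$ of Procedure~3 is within $o(1)$ in total variation of the law of $Z^\circ$. Both laws are conditional on $(A,G_0)$.
\end{lemma}

\begin{proof}
We first record two bounds that hold w.h.p., for all $i$ at once. First, $\|R_i\|\le C$. Indeed $[\hat T]_{Q/p}\le C$ by (O1), so \eqref{eq:size} and Markov's inequality bound $\|\hat T\|$.

Second, contracting $R_i$ with the vectors $a_{li}$ in any $p-2$ modes gives a matrix of norm at most $C\eps$. The noise contributes at most $\|\Psi\|\le C\nu$. For the remaining part, the maximum over $i$ is the norm of $\Omega$ with $F'=X$, two slots of $F$ left free, and the others filled from $A$. It is at most $C\eps$ by Lemmata~\ref{lem:gaussian}(c) and~\ref{lem:decoupling} and Markov's inequality.

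Fix $i$, and consider the tuples of unit vectors with $\max_l\|b_{li}-a_{li}\|\le\varrho$, with the maximum of the distances as metric. Changing one argument at a time in \eqref{eq:u}, the two bounds show that $u_{ri}$ is $C(\varrho+\eps)$-Lipschitz on this ball. They also show that $\|u_{ri}\|\le C\eps$ at its center. For small $\varrho$ and $\eps$ we thus have $\|a_{ri}+u_{ri}\|\ge1/2$ on the ball. So the update \eqref{eq:power} agrees there with the reference update. It is $C(\varrho+\eps)$-Lipschitz, and it moves the center by at most $C\eps$.

Choose $\varrho$, and then $\eps$, so small that the update maps the ball into itself with Lipschitz constant at most $\vartheta$, and that $\bar w_i\in[1/(2\gamma),2]$ on the ball. The first computed vector $b_{pi}$ is also within $\varrho$ of $a_{pi}$, since it is the last entry of the update of $(b_{1i},\dots,b_{p-1,i},a_{pi})$.

After $n$ updates, the actual and reference vectors therefore differ by at most $\vartheta^n$. Since $\|\hat T\|\le C$, their weights differ by at most $C\vartheta^n$. Conditionally on $(A,G_0)$, both $Z$ and $Z^\circ$ are Gaussian with covariance $d^{-3}I$. By \eqref{eq:budget}, their means differ by at most $C\sqrt k\,d^{-2p}$ in Frobenius norm. Their total variation distance is at most $C\sqrt k\,d^{3/2-2p}=o(1)$.
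\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:worst}]
Fix $\eps$ small enough for Lemmata~\ref{lem:round}, \ref{lem:reference} and~\ref{lem:forget}, and so that the bound $C\eps$ in Lemma~\ref{lem:reference} is at most $c_1$. Let $c=\min\{c_\eps,c_1,\eps,\varrho,1/(2p)\}$; the last entry ensures $k\le k_*/2$.

By Lemmata~\ref{lem:convergence} and~\ref{lem:reference}, Algorithm~1 started at $Z^\circ$ satisfies (i) and (ii) w.h.p. Given $\hat T$, the algorithm is a deterministic function of its starting point. If the initial vectors have the correct signs, Lemma~\ref{lem:forget} transfers the conclusion to the actual run.

Other initial signs change only the signs of the power iterates. After step~2 of Procedure~3, these sign changes have product one within each component. Such changes preserve $\cF$ and the law of the $G_r'$, and they commute with Algorithm~1. The conclusion therefore holds up to these signs.
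\end{proof}

\end{document}
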